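\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Alg}{\mathrm{Alg}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\kl}{\mathrm{kl}}

\title{Experiment Planning without Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A static contextual bandit experiment cannot react to rewards, and it cannot react to the contexts of the other participants. We determine the worst-case price of the second restriction, for a planner that knows the context distribution and a reward class $\F$ containing the truth. Suppose that $T$ samples suffice for a sampler that sees past contexts but no rewards. A static experiment then needs at most about $\min\{|\A|T,\ T\log|\F|,\ 2^T\}$ samples, where $\A$ is the action set. We show that each of the three terms is necessary up to a logarithmic factor. Redeploying helps very little: $R$ static deployments can require $\Omega(2^{T-R})$ samples. We also find the cost of replacing a fully adaptive $T$-step learner by $R$ deployments when $\log|\F|\ge T$. If only the rewards are delayed, it is about $2^{T/R}$. For static deployments it is $\min\{2^{T-R},\,2^{T/R}(\log|\F|)^{1-1/R}\}$, up to a factor polynomial in $T$ and subpolynomial in the bound itself.
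\end{abstract}

\section{Introduction}
Many organizations that would benefit from a personalized policy cannot run an adaptive experiment to learn one. Experiment planning, introduced for linear rewards by Zanette, Dong, Lee and Brunskill~\cite{zanette}, addresses this difficulty. A planner uses offline contexts to fix its data collection policies in advance, deploys them, and computes a near-optimal policy from the results. Pacchiano, Lee and Brunskill~\cite{plb} extended the problem to general reward classes. They motivate it by two obstacles to adaptivity: rewards may arrive late, and the infrastructure that executes the policies may not allow updates.

These obstacles impose different constraints. A clinic that waits weeks for each outcome still knows whom it enrolled yesterday, and can choose today's treatment accordingly. We call such an experiment \emph{coordinated}. A static policy sees only the context in front of it. In this work we ask:
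\begin{center}
\emph{What is coordination worth, if the planner has as many offline contexts as it likes?}
\end{center}

\paragraph{Rehearsing on Offline Contexts.} Existing results suggest that it is worth very little. The EluderPlanner of~\cite{plb} is a coordinated sampler rehearsed on offline contexts. Its policies are then executed on fresh contexts, and their analysis loses only a constant in this step. Their separation between planning and adaptive learning has a single context, so coordination plays no part in it. For linear rewards, Zhang, Ji and Zhou~\cite{zjz} show that seeing the contexts of the current batch improves minimax regret by no more than one extra batch does, up to logarithmic factors.

\paragraph{Contributions.} For general classes the answer is different. Suppose a coordinated sampler succeeds with $T$ samples and reads no reward until the end, and let $H=\log|\F|$. Sections~\ref{sec:replay} and~\ref{sec:gap} give the following bounds on the size of a static experiment, at constant confidence.
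\begin{center}
\begin{tabular}{lll}
\toprule
In terms of & Always sufficient & Sometimes necessary\\
\midrule
the number of actions & $O(|\A|T)$ & $\Omega(|\A|T/\log|\A|)$\\
the size of the class & $O(TH)$ & $\Omega(TH/\log(TH))$\\
$T$ alone, with $R$ deployments & $O(2^{T-R}\,T/\eps^2)$ & $\Omega(2^{T-R})$\\
\bottomrule
\end{tabular}
\end{center}
The first and third upper bounds also hold against fully adaptive learners. By either measure, then, coordination alone can account for almost the entire worst-case advantage of adaptivity. The second row shows that no general method of rehearsal can avoid a factor of nearly $\log|\F|$.

Section~\ref{sec:several} considers an arbitrary adaptive learner with $T$ samples. With $R$ coordinated batches it can be reproduced from $O(R2^{T/R})$ samples. For $H\ge T$, we show that the worst-case cost with $R$ static deployments is
\begin{equation}\label{eq:phi}
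\Phi=\min\big\{2^{T-R},\ 2^{T/R}H^{1-1/R}\big\},
\end{equation}
up to a factor $\mathrm{poly}(T)\,2^{\sqrt{\log\Phi}}$. For example, $T/2$ coordinated batches never need more than $3T/2$ samples, while $T/2$ static deployments can need $\Omega(2^{T/2})$.

The upper bounds combine standard simulation arguments. The main contribution is the set of matching lower bounds.

\section{Further Related Work}
\paragraph{Adaptivity without Contexts.} Hanneke and Wang~\cite{hw} guess the rewards of a $T$-step bandit learner to obtain a non-adaptive one with about $2^T$ samples. Like~\cite{plb}, they use a binary tree to exhibit an exponential gap. We use their guessing argument in Theorem~\ref{thm:upper}(iii), and a tree in the easy case of Theorem~\ref{thm:several}. Ghuge, Gupta and Nagarajan~\cite{ggn} show that $R$ rounds cost a factor of roughly $|\F|^{1/R}$ for noiseless decision trees and related covering problems. Maiti, Xu and Jamieson~\cite{mxj} study the gap for linear bandits. These models have no random contexts, so coordination has no effect in them.

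\paragraph{Batches and Designs with Contexts.} The distinction between context-blind and context-aware batches is taken from~\cite{zjz}, which builds on~\cite{ryz}. Their context-aware learner sees a whole batch of contexts in advance, and their context-blind learner has no offline contexts. Our coordinated learner sees only past contexts and our planner may know the context distribution, so both changes make a separation harder to prove. Yu and Oh~\cite{yuoh} study the computational benefit of reacting to contexts between updates in the linear case. Designs computed separately at each context give guarantees for nonlinear classes in~\cite{fdesign,qz}. Coordination is also a longstanding practice in clinical trials~\cite{ps}.

\paragraph{Techniques.} Our chains of contexts are inspired by hash chains in proofs of sequential work~\cite{mmv,cp}, with a fresh context in the role of an unpredictable hash value. The example with few actions rests on the classical fact that a contrast can be estimated only in a connected design~\cite{eh}. We also use polynomial hashing~\cite{wc} and the progressive mixture estimator~\cite{barron,yb}.

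\section{Problem Definition}
Contexts $x_t$ are drawn i.i.d.\ from a distribution $\cP$. The action set $\A$ and the class $\F$ are finite and known, with $|\F|\ge2$. We write $\log$ for the logarithm to base two.

\begin{assumption}[Realizability]
The reward $r_t$ is drawn from a law that depends only on $(x_t,a_t)$ and has mean $f_\star(x_t,a_t)$, for some $f_\star\in\F$.
\end{assumption}
\begin{assumption}[Known Range]
The reward of action $a$ lies in $[0,B_a]$ for a known $B_a\in(0,1]$.
\end{assumption}

A policy is \emph{$\eps$-optimal} if its expected reward under $\cP$ is within $\eps$ of the best possible. The \emph{rounded reward} is a bit $y_t\sim\mathrm{Ber}(r_t/B_{a_t})$. Its mean is $p_\star(x_t,a_t)$, where $p_f(x,a)=f(x,a)/B_a$ and $p_\star=p_{f_\star}$. Our benchmark learners read only rounded rewards. This loses nothing for a learner whose guarantee holds for every reward law allowed by the two assumptions.

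\begin{definition}[Coordinated learner]
A coordinated learner with $R$ batches splits $[T]$ into $R$ fixed consecutive intervals. Its action $a_t$ may depend on its random seed, on $x_1,\dots,x_t$, and on the rounded rewards of earlier batches. It is \emph{adaptive} if $R=T$.
\end{definition}
\begin{definition}[Planner]
A planner with $R$ deployments and $N$ samples chooses a list of policies at the start of each deployment, using its seed and all data from earlier deployments. Each policy is applied to one fresh context. The lists have total length at most $N$.
\end{definition}
Both see all their data before they output a policy. One deployment is the setting of~\cite{plb}. Our planners use $O(N^2)$ offline contexts, and our lower bounds hold even if $\cP$ is known.

\begin{definition}[Hardness]
For an integer $N\ge1$, the pair $(\F,\cP)$ is \emph{$(R,N,\eps)$-hard} if every planner with $R$ deployments and $N$ samples has, for some $f_\star\in\F$, probability less than $3/4$ of returning an $\eps$-optimal policy.
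\end{definition}

\section{Planning by Replay}\label{sec:replay}
Let $\Alg$ be a coordinated learner with batches $I_1,\dots,I_R$. A planner cannot reproduce the dependence among the samples in one batch of $\Alg$, but it can reproduce their average marginal law. The ReplayPlanner learns the rewards under this marginal. It then runs $\Alg$ on offline contexts with predicted rewards.

\begin{algorithm}[H]
\caption{ReplayPlanner}
\begin{algorithmic}[1]
\STATE Input: learner $\Alg$, offline contexts, $\delta\in(0,1/2)$.
\STATE Start a simulated history that contains only the seed of $\Alg$.
\FOR{$k=1,\dots,R$}
\STATE Build $n_k=\lceil R|I_k|\ln|\F|/(2\delta^2)\rceil$ independent policies. For each, draw $t$ uniformly from $I_k$, run a copy of $\Alg$ from the simulated history through step $t-1$ on fresh offline contexts, and take its map $x_t\mapsto a_t$.
\STATE Deploy these policies, and fit the predictor $\widehat p$ of Lemma~\ref{lem:mixture} to the resulting data.
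\STATE Extend the simulated history over $I_k$, using fresh offline contexts and bits $y_t\sim\mathrm{Ber}(\widehat p(x_t,a_t))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:replay}
The ReplayPlanner uses $O(RT\log|\F|/\delta^2)$ samples. Its simulated history is within total variation distance $\delta$ of a true run of $\Alg$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Suppose a coordinated learner with $R$ batches and $T$ samples returns an $\eps$-optimal policy with probability at least $1-\delta$, where $\eps\le1$. Then a planner can return a $2\eps$-optimal policy with probability at least $1-2\delta$ using any one of the following budgets:
\begin{enumerate}
\item[(i)] one deployment and $O(|\A|(T+\log(1/\delta)))$ samples;
\item[(ii)] $R$ deployments and $O(RT\log|\F|/\delta^2)$ samples;
\item[(iii)] $R'$ deployments and $O(2^{T-R'}(T+\log(1/\delta))/\eps^2)$ samples, for any $R'\in[T]$.
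\end{enumerate}
\end{theorem}
Part (i) is uniform sampling followed by the rejection method of~\cite{li}. The proofs are in Appendix~\ref{app:replay}.

\section{Gap Between Experiment Planning and Coordinated Sampling}\label{sec:gap}
We now show that all three bounds are nearly tight, even against learners that never react to a reward.

\begin{theorem}\label{thm:gap}
In each of the following cases there is a pair $(\F,\cP)$ with the stated properties, on which a coordinated learner with one batch and $T$ samples returns an optimal policy with probability at least $15/16$ for every $f_\star\in\F$.
\begin{enumerate}
\item[(i)] For every $K\ge2$: $|\A|=K+1$, $T=\Theta(K\log^3K)$, and the pair is $(1,N,\eps)$-hard for some $N=\Theta(KT/\log K)$ and $\eps=\Theta(1/N)$.
\item[(ii)] For all integers $T,H\ge2$ with $T\ge2\ell$ and $H\ge6\ell$, where $\ell=\lceil\log(TH)\rceil$: $\log|\F|\le H$, and the pair is $(1,N,1/4)$-hard for all $N\le TH/(192\ell)$.
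\item[(iii)] For every $T$: the pair is $(R,N,1/4)$-hard for all $R$ and all $N\le2^{T-R-4}$.
\end{enumerate}
\end{theorem}
We describe the constructions here and give the proofs in Appendix~\ref{app:gap}.

\paragraph{(i) Connected Designs.} Let $L=\lceil4\log K\rceil+10$, $C=KL$, $Q=KC$ and $\A=\{0,\dots,K\}$, with $B_a=1$. A function is specified by a feature $c_\star\in[C]$, a bit $\zeta$, and tables $h_1,\dots,h_{L-1}:[Q]\to\{0,1\}$. Put $h_0\equiv0$ and $h_L\equiv\zeta$. There are three kinds of context.
\begin{itemize}
\item An \emph{edge context} has probability $1/2$. It consists of a uniform layer $j\in[L]$ and independent uniform pairs $(u_{a,c},v_{a,c})\in[Q]^2$ for $a\in[K]$ and $c\in[C]$. Action $a\ge1$ pays $h_{j-1}(u_{a,c_\star})\oplus h_j(v_{a,c_\star})$, and action $0$ pays $1$.
\item The \emph{decision context} has probability $\alpha=3/(8LQ)$. Action $a$ pays $\mathbf 1\{a=\zeta\}$.
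\item A \emph{hint} has the remaining probability. It is a uniform $c\in[C]$. Action $a\ge1$ pays $\mathbf 1\{c=c_\star\}$, and action $0$ pays $1$.
\end{itemize}
Each edge sample labels an edge of a layered graph, and the labels on a path from layer $0$ to layer $L$ sum to $\zeta$ modulo two. A coordinated learner grows one path for each feature, choosing an action that extends some path whenever it can. A planner could concentrate its edges on a small set of vertices if it knew $c_\star$. It cannot do so for many features at once, so it has to wait until the graph percolates.

\medskip
The remaining constructions have two kinds of action. A \emph{probe} has $B_a=1/2$ and \emph{returns} a bit, meaning that it pays half of that bit. A \emph{claim} has $B_a=1$ and pays $1$ if it is true and $0$ otherwise, in every context. Every function has a true claim.

\paragraph{(ii) Matched Pairs.} Let $S=\lfloor T/(2\ell)\rfloor$ and $n=\lfloor H/2\rfloor$. Contexts are uniform in $\mathbb F_2^n$. A function is specified by $j_\star\in[S]$, $\theta\in\mathbb F_2^n$ and $c,u\in\mathbb F_2^\ell$. For $j\in[S]$, $i\in[\ell]$ and $z\in\mathbb F_2^n$ there are probes $\mathrm{measure}(j,i)$ and $\mathrm{match}(j,i,z)$. They return $0$ if $j\ne j_\star$. If $j=j_\star$, in context $x$ they return
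\[
\langle\theta,x\rangle+c_i\qquad\text{and}\qquad\langle\theta,z\rangle+c_i+u_i
\]
respectively. A claim is a guess of $u$. A coordinated learner measures one participant and then matches $z$ to that participant's context, which cancels the baseline $\theta$. A planner cannot form such pairs and has to learn $\theta$.

\paragraph{(iii) Chains.} Contexts are uniform in $[Q]$, where $Q=8^T$. A function is specified by an arbitrary map $g$ from nonempty sequences of at most $T$ contexts to bits. A probe is a sequence $w$ of fewer than $T$ contexts, and it returns $g(w,x)$. A claim $((x_i,y_i))_{i\le T}$ is true if $y_i=g(x_1,\dots,x_i)$ for all $i$. A coordinated learner plays $(x_1,\dots,x_{t-1})$ at time $t$ and claims its own transcript. A planner can observe only one link of any chain in each deployment.

\begin{remark}
All our hard instances are noiseless. They extend to the $\mathcal N(0,1)$ noise used in the lower bound of~\cite{plb} if the rewards are multiplied by $B=\sqrt{32\ln(100T)}$. The learner then recovers all $T$ bits by thresholding, with probability at least $0.99$. The lower bounds hold at accuracy $B\eps$, because a planner could add the noise itself.
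\end{remark}

\section{Planning with Several Deployments}\label{sec:several}
We now take a fully adaptive benchmark. If only the rewards are delayed, we can execute every branch of it.

\begin{lemma}\label{lem:delay}
Any $s$ consecutive steps of an adaptive learner can be reproduced exactly in distribution by one coordinated batch of $2^s-1$ samples.
\end{lemma}
\begin{proof}
Index the samples by the bit strings $u$ of length less than $s$, in order of length. At sample $u$, play the action that the learner would take on $x_u$ after seeing the contexts and bits $(x_{u_{<i}},u_i)_{i\le|u|}$. Once the rewards arrive, start from the empty string and repeatedly append $y_u$ to the current string $u$. Whether $u$ is visited depends only on the samples at its proper prefixes. So each visited context is a fresh draw from $\cP$, and its bit has the correct conditional law.
\end{proof}
Hence $R$ coordinated batches need at most $R2^{\lceil T/R\rceil}$ samples, whatever the class. For static deployments the size of the class matters.

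\begin{theorem}\label{thm:several}
Let $R\le T\le H$ be positive integers, and let $\Phi$ be as in~\eqref{eq:phi}.
\begin{enumerate}
\item[(i)] Suppose $\log|\F|\le H$ and an adaptive learner with $T$ samples returns an $\eps$-optimal policy with probability at least $1-\delta$, where $\eps\le1$. Then a planner with $R$ deployments returns a $2\eps$-optimal policy with probability at least $1-3\delta$ using
\[
N=O\left(\Phi\cdot\left(\frac{R^2}{\delta^2}+\frac{T+\log(1/\delta)}{\eps^2}\right)\right)\text{ samples.}
\]
\item[(ii)] There is a pair $(\F,\cP)$ with $\log|\F|\le H$ on which an adaptive learner with $T$ samples always returns an optimal policy, and which is $(R,N,1/4)$-hard for all
\[
N\le\frac{\Phi}{2^{15+\sqrt{\log\Phi}}\;T^5}.
\]
\end{enumerate}
\end{theorem}

\subsection{Proof Sketch of Theorem~\ref{thm:several}}
For the upper bound, each of the first $R-1$ deployments simulates $s$ steps by Lemmas~\ref{lem:delay} and~\ref{lem:replay}, at a cost of about $2^sH$. The last deployment tries all $2^{T-(R-1)s}$ outputs that remain possible. Balancing these costs gives the second term of $\Phi$.

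For the lower bound we need a chain that forces the planner to pay the product $2^sH$. The probes must now include guesses of earlier labels, since otherwise one coordinated batch suffices and replay costs only $O(TH)$. A wrong guess must also return plausible noise, since otherwise the planner recognizes the right guess at once. The difficulty is that the class has only $H$ bits from which to make this noise, and the planner takes far more than $H$ samples.

We divide the chain into blocks of length $s$. Each block has its own hash function, which looks random on $q\approx H$ evaluations. A probe whose first mistake is in block $k$ is answered by the $k$-th hash. The many wrong guesses then exhaust only the hash that the planner is about to learn anyway. Just a $2^{-s}$ fraction of the probes reach the next hash, so it stays hidden if $N\ll q2^s$. The planner therefore advances one block in each deployment, and we can take $T\approx Rs+\log q$. It can also observe a few links of a block directly, which accounts for the factor $2^{\sqrt{\log\Phi}}$. The full proof is in Appendix~\ref{app:several}.

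\section{Conclusion}
Delayed rewards and static execution are different statistical constraints once the reward class is general. Reacting to other participants' contexts can save a factor of nearly $|\A|$ or nearly $\log|\F|$, and its advantage can remain exponential after $T/2$ deployments. Offline contexts cannot make up the difference, because a coordinated learner uses the identity of the contexts on which it receives rewards.

These are worst-case results, proved on classes built for the purpose. It would be useful to know which natural nonlinear classes benefit from coordination. We also do not know whether Theorem~\ref{thm:gap}(i) holds at constant accuracy, or whether the factor $2^{\sqrt{\log\Phi}}$ in Theorem~\ref{thm:several} can be removed.

\appendix
\section{Supporting Lemmas}
We write $\kl$ for the Bernoulli relative entropy in nats. The seed of a planner includes its offline contexts and the randomness of its policies.

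\begin{lemma}[Progressive mixture~\cite{barron,yb}]\label{lem:mixture}
Let $(z_i,y_i)_{i\le n}$ be i.i.d., with $z_i\sim\mu$ and $y_i\sim\mathrm{Ber}(p_\star(z_i))$. Let $\widehat p_i$ be the posterior mean of $p_f$ given the first $i-1$ samples, under the uniform prior on $\F$. Then $\widehat p=\frac1n\sum_i\widehat p_i$ satisfies
\[
\E\,\E_{z\sim\mu}\,\kl(p_\star(z)\,\|\,\widehat p(z))\le\frac{\ln|\F|}{n}.
\]
\end{lemma}
\begin{proof}
The product of the probabilities that $\widehat p_i(z_i)$ assigns to $y_i$ is the average likelihood over $\F$. This is at least $1/|\F|$ times the likelihood of $f_\star$. Taking logarithms and expectations gives $\sum_i\E\,\kl(p_\star(z_i)\|\widehat p_i(z_i))\le\ln|\F|$. Since $z_i$ is independent of $\widehat p_i$ and $\kl$ is convex, the claim follows.
\end{proof}

For a class with probes and claims, define the \emph{masked game} as follows. Every claim pays $0$, and the output policy is applied to one more context, which counts as deployment $R+1$. Given a prior on $\F$, let $\eta$ be the probability that some action in the masked game is a true claim.

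\begin{lemma}\label{lem:mask}
If $\eta\le1/4$ for every planner with $R$ deployments and $N$ samples, then the pair is $(R,N,1/4)$-hard.
\end{lemma}
\begin{proof}
The real and masked games agree until a true claim is played. So $\eta$ is also the probability of a true claim in the real game with the extra sample. All other actions pay at most $1/2$, so a $1/4$-optimal policy plays a true claim with probability at least $1/2$. The success probability under the prior is therefore at most $2\eta\le1/2$.
\end{proof}

Call a deployment \emph{fresh} if none of its actions names the context of another sample in that deployment.

\begin{lemma}\label{lem:fresh}
Suppose contexts are uniform on $[8^T]$, each action names at most $T$ contexts, and $N\le2^{T-4}$. Then all deployments are fresh with probability at least $1-2^{-8}$.
\end{lemma}
\begin{proof}
Given the seed and the earlier deployments, the action of a sample is independent of the other contexts in its deployment. A union bound over ordered pairs of samples gives failure probability at most $N^2T8^{-T}\le2^{-8}$.
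\end{proof}

\section{Proofs of Section~\ref{sec:replay}}\label{app:replay}
\begin{proof}[Proof of Lemma~\ref{lem:replay}]
The sample bound follows by summing the $n_k$. Fix a history up to the start of $I_k$. Given this history, let $\mu$ be the average over $t\in I_k$ of the law of $(x_t,a_t)$. No reward from $I_k$ affects these pairs, and the $n_k$ deployed pairs are i.i.d.\ from $\mu$.

Given $\widehat p$, the true and simulated continuations have the same law of contexts and actions. Their relative entropy is therefore $|I_k|\,\E_{z\sim\mu}\kl(p_\star(z)\|\widehat p(z))$. By convexity and Lemma~\ref{lem:mixture}, the relative entropy after averaging over $\widehat p$ is at most $|I_k|\ln|\F|/n_k\le2\delta^2/R$. This holds for every history, so the chain rule bounds the total by $2\delta^2$. Pinsker's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
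(i) Collect samples with uniform actions and scan them in order. Pass a sample to the learner if its action is the one the learner would take next on that context. Each sample is accepted with probability $1/|\A|$, independently of its context, so the accepted samples form a true run. By a Chernoff bound, $O(|\A|(T+\log(1/\delta)))$ samples yield $T$ acceptances with probability at least $1-\delta$.

(ii) Apply Lemma~\ref{lem:replay} and return the output of the simulated run.

(iii) Use the first $R'-1$ deployments to execute one step of the learner each. Then complete the run as follows. If $j$ steps remain, draw $j$ offline contexts and list the learner's outputs for all $2^j$ strings of remaining bits. Bits drawn from the true law would produce one of these outputs. So the list contains an $\eps$-optimal policy with probability at least $1-\delta$.

In the last deployment, run each listed policy $\lceil2\ln(2^{T+1}/\delta)/\eps^2\rceil$ times and return the one with the best empirical mean. By Hoeffding's inequality, all means are accurate to $\eps/2$ with probability at least $1-\delta$. Here $j=T-R'+1$, which gives the stated budget.
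\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
In each part the prior is uniform over the parameters.

\subsection{Connected Designs}
Take $T=512KL^3$, $N=\lfloor LQ/6\rfloor=\lfloor K^2L^2/6\rfloor$ and $\eps=\alpha/4$. The graph has vertex set $\{0,\dots,L\}\times[Q]$.

\paragraph{The Learner.} For each feature $c$, keep a path that starts at $(0,1)$. An edge context with layer $j$ \emph{extends} $c$ if this path ends at $(j-1,u_{a,c})$ for some $a\in[K]$. If the context extends some feature, take the least one, play such an action $a$, and append $(j,v_{a,c})$ to its path. In all other cases play action $1$. This rule does not use rewards.

While the path of $c_\star$ is incomplete, it grows if the context has the right layer, extends $c_\star$, and extends no other feature. At each step this has conditional probability at least
\[
\frac1{2L}\Big(1-(1-1/Q)^K\Big)(1-1/Q)^{KC}\ge\frac1{2L}\cdot\frac K{2Q}\cdot\frac14=\frac1{16KL^2}.
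\]
The expected time to complete it is thus at most $16KL^3$. The expected time to see the hint $c_\star$ is at most $4C$. By Markov's inequality, both happen by time $T$ with probability at least $15/16$. The learner then reads $c_\star$ from the hints and $\zeta$ from that feature's path. It plays $\zeta$ on the decision context and $0$ elsewhere, which is optimal.

\paragraph{The Planner.} Fix its seed. We may assume that it takes exactly $N$ samples. We may also assume that it never plays $0$ on an edge context, since that reward is known.

Given layer $j$, a policy selects one of $K$ independent uniform rows $((u_{a,c},v_{a,c}))_{c\in[C]}$. The selected row has density at most $K$ with respect to the uniform law. Let $\rho_j$ be the average of these densities over the $N$ policies, and let $\rho_{j,c}$ be its marginal density on coordinate $c$. The functions $\rho_{j,c}-1$ are projections of $\rho_j$ onto mutually orthogonal subspaces of $L^2$ of the uniform law. Hence
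\[
\sum_{j}\sum_{c}\|\rho_{j,c}-1\|_2^2\le\sum_j\|\rho_j\|_2^2\le LK=C.
\]
With probability at least $7/8$ over $c_\star$, we therefore have $\|\rho_{j,c_\star}\|_2\le3$ for all $j$. Fix such a $c_\star$.

Let $M_j(u,v)$ be the expected number of samples that label the edge from $(j-1,u)$ to $(j,v)$. Then $M_j(u,v)=N\rho_{j,c_\star}(u,v)/(2LQ^2)$, so $M_j$ has Frobenius norm at most $3N/(2LQ)\le1/4$. The symmetric block tridiagonal matrix $M$ with off-diagonal blocks $M_j$ and zero diagonal blocks has operator norm at most $1/2$.

Samples are independent and each labels at most one edge. So a given simple path is fully labeled with probability at most the product of its entries in $M$. The probability that labeled edges connect layer $0$ to layer $L$ is thus at most
\[
\sum_{k\ge L}Q\|M\|^k\le2K^2L\,2^{-L}\le\frac{L}{16\cdot2^{L/2}}\le\frac1{16}.
\]
The decision context appears with probability at most $N\alpha\le1/16$.

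Suppose that neither of these events occurs. Flip $\zeta$, and flip the table entries on every connected component that meets layer $L$. This is a bijection on the parameters that preserves all observed rewards. So $\zeta$ is uniform given the data and $c_\star$. An $\eps$-optimal policy must play $\zeta$ on the decision context with probability at least $3/4$, and no policy does so for both values of $\zeta$. The three excluded events have total probability at most $1/4$, so the planner succeeds with probability at most $\frac14+\frac34\cdot\frac12=\frac58$. \qed

\subsection{Matched Pairs}
We have $\log|\F|\le\log S+n+2\ell\le H/2+3\ell\le H$. For each $(j,i)$, the learner plays $\mathrm{measure}(j,i)$ on one context $x$ and $\mathrm{match}(j,i,x)$ on the next. This takes $2S\ell\le T$ samples, and the bits returned with index $i$ sum to $u_i$.

Consider a planner in the masked game and fix its seed. Call a sample \emph{active} if it is a probe with $j=j_\star$. Its \emph{vector} is its context if it is a measure, and $z$ if it is a match. The actions are independent of the parameters, so the expected number of active samples is at most $N/S$. There are more than $n/2$ of them with probability at most $2N/(Sn)$.

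Given $j_\star$, the context of a sample is independent of the span of the vectors of the other active samples. If that span has dimension at most $n/2$, it contains the context with probability at most $2^{-n/2}$. So, outside an event of probability $2N/(Sn)+N2^{-n/2}$, each active measure vector lies outside the span of all other active vectors.

In that case, for every $e\in\mathbb F_2^\ell$ there is a $\theta'$ whose inner product is $e_i$ with each active measure vector of index $i$, and $0$ with each active match vector. The bijection
\[
(\theta,c,u)\mapsto(\theta+\theta',\,c+e,\,u+e)
\]
preserves all observed rewards. Hence $u$ is uniform given the data, and the final action is a true claim with probability at most $2^{-\ell}$. The same bound holds for each deployed action, since those are independent of $u$. Using $Sn\ge TH/(12\ell)$, $n\ge2\ell$ and $2^\ell\ge192N$, we get
\[
\eta\le\frac{2N}{Sn}+N2^{-n/2}+(N+1)2^{-\ell}\le\frac18+\frac3{192}<\frac14 .
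\]
Lemma~\ref{lem:mask} finishes the proof. \qed

\subsection{Chains}
The learner's transcript is a true claim by construction. The \emph{links} of a claim are the $T$ sequences $(x_1,\dots,x_i)$. Suppose that links $i<i'$ are observed in the same deployment. The probe that observes link $i'$ names $x_i$, which is the context of the sample that observes link $i$. So a fresh deployment observes at most one link of any claim.

In the masked game, condition on the seed, all contexts, and the rewards before a given deployment. If the earlier deployments were fresh, each claim in this deployment has at least $T-R$ links that they did not observe. The labels of these links are independent uniform bits. By Lemma~\ref{lem:fresh},
\[
\eta\le2^{-8}+(N+1)2^{R-T}\le2^{-8}+1/8,
\]
and Lemma~\ref{lem:mask} applies. \qed

\section{Proof of Theorem~\ref{thm:several}}\label{app:several}
\subsection{The Upper Bound}
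If $\Phi=2^{T-R}$, use Theorem~\ref{thm:upper}(iii). Otherwise $R\ge2$ and $H<2^T$. Put $s=\lceil(T-\log H)/R\rceil$ and $T'=\min\{T,(R-1)s\}$. Then $2^sH\le2\Phi$ and $2^{T-T'}\le\Phi$.

By Lemma~\ref{lem:delay}, a coordinated learner with at most $R-1$ batches and $R2^s$ samples reproduces the first $T'$ steps. By Lemma~\ref{lem:replay}, a planner simulates this learner to total variation $\delta$ with $R-1$ deployments and $O(R^22^sH/\delta^2)$ samples. In the last deployment, complete the run as in the proof of Theorem~\ref{thm:upper}(iii), with $j=T-T'$. The learner, the simulation and the final comparison each contribute $\delta$ to the failure probability. \qed

\subsection{Trees}
The following standard argument covers the case of small $H$. It uses a single context, so it also shows that the bound $R2^{\lceil T/R\rceil}$ for coordinated learners is tight up to a factor $O(R)$.

\begin{lemma}\label{lem:tree}
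There is a class with one context and $\log|\F|=T$ on which an adaptive learner finds an optimal action with $T$ samples, and which is $(R,N,1/4)$-hard for all $N\le2^{T/R-6}$.
\end{lemma}
\begin{proof}
Let $\theta$ be uniform in $\{0,1\}^T$. A probe is a shorter bit string, and it returns whether it is a prefix of $\theta$. A claim is a guess of $\theta$. An adaptive learner finds one bit of $\theta$ with each sample.

Let $s=\lfloor(T-3)/R\rfloor\ge T/R-3$. Call an action in deployment $k\le R$ \emph{lucky} if it begins with the first $ks$ bits of $\theta$. Consider the event that no action before deployment $k$ is lucky. By induction on $k$, this event is determined by the seed and the first $(k-1)s$ bits of $\theta$, and on it so are the actions of deployment $k$. Hence a lucky action occurs with probability at most $N2^{-s}$. If none occurs, the final action is a true claim with probability at most $2^{Rs-T}$. So $\eta\le1/8+1/8$.
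\end{proof}

\subsection{Graded Chains}
Let $T\ge2$, and fix integers $q\ge2$ and $s\ge0$ with $Rs\le T$. Contexts are uniform in $[8^T]$. A \emph{word} is a sequence $w=((x_i,y_i))_{i\le|w|}$ of contexts and bits, with $|w|\le T$. Words of length $T$ are claims and shorter words are probes. A \emph{point} is a pair $(w,x)$ of a probe and a context. The $i$-th \emph{link} of $w$ is the point $z_i(w)=(w_{<i},x_i)$.

There are at most $2^{4T^2}$ points, so we may regard them as elements of the field of that size. Let $h_1,\dots,h_{R+1}$ be independent, each given by the first bit of a uniformly random polynomial of degree less than $qT^2$ over this field. Each $h_k$ is $qT^2$-wise independent and uniform.

We define a labeling $g$ of the points by recursion on word length. Let $\val(w)$ be the largest $j\le|w|$ such that $y_i=g(z_i(w))$ for all $i\le j$. For $k\in[R+1]$ put
\[
W_k=\{w:\val(w)\ge(k-1)s\},
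\]
and set $g(w,x)=h_k(w,x)$ for the largest $k\in[R+1]$ with $w\in W_k$. Probe $w$ returns $g(w,x)$ in context $x$. Claim $w$ is true if $\val(w)=T$.

An adaptive learner that always plays its current transcript holds a true claim after $T$ steps. Counting the coefficients of the polynomials gives
\begin{equation}\label{eq:entropy}
\log|\F|\le(R+1)\cdot qT^2\cdot4T^2\le8qT^5 .
\end{equation}

\begin{lemma}\label{lem:hide}
The hashes $h_1,\dots,h_{k-1}$ determine $W_k$, and they determine $g(w,\cdot)$ for every probe $w\notin W_k$. Given these hashes, the values of $g$ at any $q+T$ distinct points with words in $W_k$ are independent uniform bits.
\end{lemma}
\begin{proof}
To compute $\min\{\val(w),(k-1)s\}$, check the first $(k-1)s$ links in order and stop at the first mistake or at the end of $w$. Each link checked has a word outside $W_k$, so it is labeled by one of the first $k-1$ hashes, whose index is known. If $w\notin W_k$, this procedure finds $\val(w)$ and hence $g(w,\cdot)$.

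For the second statement, enlarge the given set of points. With each $(w,x)$, include the links $z_i(w)$ for $(k-1)s<i\le|w|$. The enlarged set has at most $(q+T)T\le qT^2$ points, all with words in $W_k$. Reveal their labels in order of word length. When we reach $(w,x)$, the labels already revealed determine $\val(w)$. They therefore determine the index $k'\ge k$ with $g(w,x)=h_{k'}(w,x)$. This point has not been used before, and each hash is evaluated at most $qT^2$ times. So the new label is uniform given the earlier ones.
\end{proof}

\begin{lemma}\label{lem:graded}
Consider a planner with $R$ deployments and $N\le2^{T-4}$ samples. If $s=0$ and $N\le q$, then $\eta\le2^{-8}+(N+1)2^{R-T}$. If $s\ge1$, then for every integer $\kappa\ge1$,
\[
\eta\le2^{-8}+N2^{\kappa}\left(\frac{2^{-s}}q+2^{-(\kappa+1)s}+2^{(R-1)s-T}\right)+2^{\kappa+Rs-T}.
\]
\end{lemma}
\begin{proof}
Work in the masked game. For $k\in[R+1]$, let $\mathcal H_k$ be generated by the seed, all contexts, the hashes $h_1,\dots,h_{k-1}$, and the rewards before deployment $k$. The size and the actions of deployment $k$ are $\mathcal H_k$-measurable. Let $G_k\in\mathcal H_k$ be the event that the deployments before $k$ satisfy three conditions:
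\begin{enumerate}
\item[(a)] they are fresh;
\item[(b)] at most $q$ of their samples play words in $W_k$;
\item[(c)] all such samples belong to deployments $k-\kappa,\dots,k-1$.
\end{enumerate}
We claim that on $G_k$, for every word $w$ played in deployment $k$ and every integer $j\ge0$,
\begin{equation}\label{eq:key}
\PP\big(\val(w)\ge(k-1)s+j\ \big|\ \mathcal H_k\big)\le2^{\kappa-j}.
\end{equation}
We may assume that $w\in W_k$ and $|w|\ge(k-1)s+j$. Fix the seed, the contexts and $h_1,\dots,h_{k-1}$. The earlier deployments are then a deterministic procedure whose only unknown inputs are labels of points with words in $W_k$. By (b), conditioning on their rewards amounts to prescribing the labels of at most $q$ fixed points. By Lemma~\ref{lem:hide}, the labels of any $T$ other such points remain independent and uniform.

The $j$ links $z_i(w)$ with $(k-1)s<i\le(k-1)s+j$ have words in $W_k$. By (c), only the last $\kappa$ deployments can have observed them. By (a), each deployment observed at most one, because a probe that observes a later link names the contexts of all earlier links. So at least $j-\kappa$ of these links have uniform labels, which proves~\eqref{eq:key}.

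If $s=0$ and $N\le q$, take $\kappa=R$. Conditions (b) and (c) always hold. Lemma~\ref{lem:fresh} and~\eqref{eq:key} with $j=T$ give the first bound.

Now let $s\ge1$. Let $Z_j$ count the samples in deployments $k\le R$ for which $G_k$ holds and $\val(w)\ge(k-1)s+j$. By~\eqref{eq:key}, $\E Z_j\le N2^{\kappa-j}$. Suppose that all deployments are fresh and that
\begin{equation}\label{eq:good}
Z_s\le q,\qquad Z_{(\kappa+1)s}=0,\qquad Z_{T-(R-1)s}=0 .
\end{equation}
Then every $G_k$ holds, by induction on $k$. Indeed, a sample from a deployment $k'<k$ with its word in $W_k$ is counted by $Z_s$, which gives (b). If $k'\le k-\kappa-1$, it would also be counted by $Z_{(\kappa+1)s}$, which gives (c).

The last condition in~\eqref{eq:good} now rules out a true claim in the first $R$ deployments. On $G_{R+1}$, the final action is a true claim with probability at most $2^{\kappa+Rs-T}$, by~\eqref{eq:key}. Lemma~\ref{lem:fresh} and Markov's inequality for the three counts in~\eqref{eq:good} give the second bound.
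\end{proof}

\subsection{Choice of Parameters}
We may assume that the bound on $N$ in part (ii) is at least one, so $T\ge16$. Define
\[
\lambda=\log\Phi,\quad\kappa=\lceil\sqrt\lambda\,\rceil,\quad D=\log(16T^5),\quad b=\Big\lfloor\log\frac H{8T^5}\Big\rfloor,\quad\sigma=\frac{T-b}R .
\]
The hypothesis on $N$ gives $\log N\le\lambda-\kappa-10-D$, and in particular $N\le2^{T-R-4}$. We have $b\le\log H<b+D$. Since $\lambda\le\log H+(T-\log H)/R\le b+D+\sigma$, it follows that
\begin{equation}\label{eq:N}
\log N\le b+\sigma-\kappa-10 .
\end{equation}

\paragraph{Case 1: $b\le\kappa+4$.} Here $\lambda\le T/R+\log H\le T/R+\kappa+4+D$, so $\log N\le T/R-6$. Lemma~\ref{lem:tree} applies, and its class has $\log|\F|=T\le H$.

\medskip\noindent
In the other two cases we use a graded chain with $q=2^b$. By~\eqref{eq:entropy} it has $\log|\F|\le H$.

\paragraph{Case 2: $b\ge\kappa+5$ and $\sigma\le\kappa$.} By~\eqref{eq:N}, $N\le q$. With $s=0$, Lemma~\ref{lem:graded} gives $\eta\le2^{-8}+1/8$.

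\paragraph{Case 3: $b\ge\kappa+5$ and $\sigma>\kappa$.} Take $s=\lfloor\sigma\rfloor\ge\kappa$. Then $T-Rs\ge b$, and~\eqref{eq:N} gives $N2^\kappa\le2^{b+s-9}$. Also $N2^\kappa\le2^{\lambda-14}$ and $(\kappa+1)s\ge\lambda$. Lemma~\ref{lem:graded} gives
\[
\eta\le2^{-8}+2^{-9}+2^{-14}+2^{-9}+2^{-5}.
\]

In Cases 2 and 3 we have $\eta\le1/4$, so Lemma~\ref{lem:mask} completes the proof of Theorem~\ref{thm:several}(ii). \qed

\end{document}
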